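# Which Similarities Can a Quantum Walk Report?

Claude

*Autonomous unpublished manuscript*

# Approximating Arbitrary Similarity Matrices with the Normalised and Directed Laplacians

**Abstract:** The quantum Jensen–Shannon graph kernel compares two graphs by joining them completely and running two continuous-time quantum walks on the result. Minello, Rossi and Torsello proved that it is positive definite for undirected graphs, the Laplacian Hamiltonian, centred initial states and infinite time. We ask what survives when one of the first two hypotheses is changed. For centred degree states we prove that: (1) with the normalised Laplacian, every symmetric $N\times N$ matrix with unit diagonal and entries in $[0,1]$ is entrywise within $\eta$ of the kernel matrix of $N$ connected graphs of order polynomial in $N/\eta$; (2) the same holds for Chung's Laplacian on strongly connected directed graphs; (3) with the adjacency matrix, every square matrix with entries in $[0,1]$ is similarly approximated by the kernel values between two lists of graphs. These results hold at infinite time and at all times beyond a polynomial threshold. The first two also hold when the walks start from the uncentred degree vectors of the input graphs. In those two cases, no positive definite kernel approximates the infinite-time kernel uniformly better than the constant $1/2$.

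## 1. Introduction

A graph kernel lets a learning algorithm work with graphs through their pairwise similarities alone. What can be guaranteed about the algorithm depends on the inequalities that these similarities obey. Positive definiteness makes the training of a support vector machine a convex problem. A triangle inequality supports nearest-neighbour search. It is therefore natural to ask which matrices a given similarity measure can produce.

Rossi, Torsello and Hancock [1] proposed a measure based on quantum interference. Every vertex of one graph is joined to every vertex of the other, and two quantum walks are started on the merged graph, with the two sides in phase and in antiphase. The similarity is the quantum Jensen–Shannon divergence (QJSD) [2] between the two time-averaged states. It lies in $[0,1]$ and equals $1$ for isomorphic graphs. Its positive definiteness was left open.

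Minello, Rossi and Torsello [3] proved positive definiteness at infinite time for undirected graphs and the Laplacian Hamiltonian, provided that the two halves of the initial state have zero sum and equal norm. They also extended the kernel to directed graphs through the Laplacians of Chung [4]. In their experiments, the adjacency matrix, the Laplacian and the normalised Laplacian gave similar accuracies on most undirected datasets. One might hope that their theorem, or an approximate form of it, extends to these variants.

More is now known about the divergence itself. Briët and Harremoës [5] showed that its square root embeds isometrically in Hilbert space on qubits and on pure states. Virosztek [6] proved that the square root is always a metric, and Zhang [7] showed that the embedding fails for density matrices of dimension at least three. These results do not settle the matter for the graph kernel, since both of its states depend on both graphs. The lack of positive definiteness discussed by Bai et al. [8] concerns different kernels, which pad or align one state per graph.

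In this paper we show that the theorem of [3] has no such extension. Call a symmetric matrix with unit diagonal and entries in $[0,1]$ a *similarity matrix*. For centred degree states, which satisfy the constraints of [3], and for infinite or polynomially large time, we prove the following:

- With the normalised Laplacian, every similarity matrix is approximately the kernel matrix of a list of connected undirected graphs of polynomial order (Theorem 1a);
- With Chung's Laplacian, the same holds for strongly connected directed graphs, even if all but an arbitrarily small fraction of their edges are bidirectional (Theorem 1b);
- With the adjacency matrix, every square matrix with entries in $[0,1]$ is approximately the matrix of kernel values between two lists of connected undirected graphs of polynomial order (Theorem 2).

The first two results also hold for the uncentred degree vectors of the input graphs. They determine the closure of the set of infinite-time kernel matrices, which is the whole set of similarity matrices. For these two Hamiltonians, at infinite time, it follows that:

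- The least eigenvalue of a kernel matrix on $N$ graphs has infimum exactly $1-\sqrt{\lfloor N^2/4\rfloor}$;
- Every positive definite kernel is at uniform distance at least $1/2$ from the quantum walk kernel;
- No non-constant continuous function of the kernel is positive definite or a pseudometric.

The idea is that a graph can sense the order of the graph to which it is joined. For the undirected Laplacian, the order of the partner shifts all relevant energy levels equally. For the normalised and directed Laplacians, different levels move at different rates. We hide in each graph a separate level for each later graph in the list, and it comes into resonance only when that partner is present. Each entry of the kernel matrix can then be adjusted on its own.

The tools are standard. We use second-order perturbation theory [9,10], in the manner of the perturbative gadgets of Kempe, Kitaev and Regev [11], and equitable partitions [12]. The splitting of a level by a resonant coupling is familiar from the Autler–Townes effect [13]. A related sensitivity of stationary distributions was exploited by Bressan and Peserico [14], who showed that small changes of the damping factor can reorder PageRank arbitrarily.

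Section 2 defines the kernel and records the perturbation estimates. Section 3 gives the constructions and proves the two theorems. Section 4 derives their consequences for kernel methods, and Section 5 lists what remains open.

## 2. Graphs, Walks and Perturbations

We write $B^*$ for the adjoint of a real operator, $B^+$ for its pseudoinverse, and $\operatorname{sym}B=(B+B^*)/2$. For vectors $f,g$, the operator $fg^*$ sends $v$ to $\langle g,v\rangle f$. A scalar added to an operator stands for that multiple of the identity. Logarithms are in base two, and $\lesssim$ hides an absolute constant. A kernel is positive definite if all its kernel matrices are positive semidefinite.

### 2.1. Hamiltonians on the Merged Graph

Graphs are unweighted and have no loops or repeated edges. The *merged graph* of $G$ and $G'$ is their disjoint union together with a bidirectional edge between each vertex of $G$ and each vertex of $G'$. It is strongly connected. Let $A$ be its adjacency matrix and $D$ its diagonal matrix of out-degrees. Let $\Pi$ be the diagonal matrix of the stationary distribution of $D^{-1}A$. Chung's Laplacian and normalised Laplacian are

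$$L=\Pi-\operatorname{sym}(\Pi D^{-1}A),\qquad \tilde L=\Pi^{-1/2}L\,\Pi^{-1/2}. \tag{1}$$

For undirected graphs, $L$ is a positive multiple of $D-A$, and $\tilde L=I-D^{-1/2}AD^{-1/2}$. The Hamiltonian $\mathcal H$ is $L$, $\tilde L$ or, for undirected graphs, $A$.

### 2.2. From Quantum Walks to the Kernel

Let $d,d'$ be the out-degree vectors of the input graphs $G,G'$, and assume that neither is constant. Let $c,c'$ be obtained from them by subtracting the mean and normalising to unit length. We consider two choices of initial states:

$$\psi^\pm=\frac{(c,\pm c')}{\sqrt2}\quad\text{(centred)},\qquad \psi^\pm=\frac{(d,\pm d')}{\|(d,d')\|}\quad\text{(uncentred)}. \tag{2}$$

The centred states are the same whether degrees are counted before or after merging. For the uncentred states we always count them before merging. Put

$$\rho_T^\pm=\frac1T\int_0^T e^{-i\mathcal Ht}|\psi^\pm\rangle\langle\psi^\pm|e^{i\mathcal Ht}\,dt,$$

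and let $\rho^\pm_\infty$ be the limit as $T\to\infty$. With $S$ the von Neumann entropy, the kernel is

$$k_T(G,G')=\mathrm{QJSD}(\rho_T^+,\rho_T^-)=S\Big(\frac{\rho_T^++\rho_T^-}2\Big)-\frac{S(\rho_T^+)+S(\rho_T^-)}2. \tag{3}$$

It is symmetric and takes values in $[0,1]$. When $G=G'$, exchanging the two sides commutes with $\mathcal H$, fixes $\psi^+$ and negates $\psi^-$. The states $\rho_T^\pm$ then have orthogonal supports, so $k_T(G,G)=1$.

It is useful to recall why the theorem of [3] holds. Let $G,G'$ be undirected, with orders $\nu,\nu'$ and ordinary Laplacians $L_G,L_{G'}$. On vectors with zero sum on each side, $L$ is proportional to $(L_G+\nu')\oplus(L_{G'}+\nu)$. For centred states, $1-k_\infty$ is then the classical Jensen–Shannon divergence between the spectral distributions of $L_G-\nu$ in the state $c$ and of $L_{G'}-\nu'$ in the state $c'$. Each distribution depends on one graph only. The same argument covers directed graphs in which every vertex has equal in- and out-degree, after symmetrising the adjacency matrices, because $\Pi$ is then proportional to $D$.

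### 2.3. Isolated Eigenvectors

A unit eigenvector of a symmetric operator is *$\sigma$-isolated* if its eigenvalue is simple and at distance at least $\sigma$ from all other eigenvalues. We use the following standard fact.

**(P)** If $v$ is $\sigma$-isolated for $K$, and $K'$ is symmetric with $\|K'-K\|\le\delta\sigma$ and $\delta\le1/4$, then $K'$ has a $\sigma/2$-isolated eigenvector within $2\delta$ of $v$.

Indeed, let $Kv=\lambda v$. By Weyl's inequality, one eigenvalue of $K'$ is within $\delta\sigma$ of $\lambda$, and the others are at distance at least $3\sigma/4$ from $\lambda$. Since $\|(K'-\lambda)v\|\le\delta\sigma$, the component of $v$ along the latter has norm at most $4\delta/3$.

The next lemma is a form of second-order perturbation theory [9,10]. We include a proof to fix the error terms.

**Lemma 1.** *Let $H=H_0+V$ with $H_0,V$ symmetric. Let $E$ be an eigenvalue of $H_0$ with eigenprojector $P$, at distance at least $g$ from the other eigenvalues. On the range of $P$, put*

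$$H_{\rm eff}=PVP-PV(H_0-E)^+VP. \tag{4}$$

*Let $K$ be a symmetric operator on this range with a $\sigma$-isolated eigenvector $v$, where $\sigma\le g$. Suppose that*

$$\|V\|\le\delta g,\qquad \|H_{\rm eff}-K\|+\|V\|^3/g^2\le\delta\sigma,$$

*where $\delta$ is below a suitable absolute constant. Then $H$ has a $\sigma/2$-isolated eigenvector $v'$ with $\|v'-v\|\lesssim\delta$.*

**Proof.** Take $E=0$ and put $r=\|V\|$. By Weyl's inequality, $H$ has exactly $\operatorname{rank}P$ eigenvalues in $[-r,r]$, and the others have modulus at least $g-r$. Let $\mathcal U$ be the spectral subspace of the first group. For $u\in\mathcal U$ we have $\|H_0u\|\le2r\|u\|$, so $\|(I-P)u\|\le(2r/g)\|u\|$. Hence $\mathcal U$ is the graph of a linear map $F:\operatorname{ran}P\to\ker P$ with $\|F\|\lesssim r/g$.

Invariance of $\mathcal U$ gives $H(P+F)=(P+F)B$, where $B=PVP+PVF$. Applying $I-P$, we get

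$$H_0F+(I-P)VP=FB-(I-P)VF.$$

Thus $\|F+H_0^+VP\|\lesssim r^2/g^2$, and so $\|B-H_{\rm eff}\|\lesssim r^3/g^2$.

The map $U=(P+F)(I+F^*F)^{-1/2}$ is an isometry onto $\mathcal U$ with $\|U-P\|\lesssim\delta$. Moreover,

$$U^*HU=(I+F^*F)^{1/2}B(I+F^*F)^{-1/2}$$

differs from $B$ by $\lesssim r^3/g^2$. Hence $\|U^*HU-K\|\lesssim\delta\sigma$. Apply (P) and map the resulting eigenvector by $U$. The eigenvalues outside $\mathcal U$ are at distance at least $g-2r\ge\sigma/2$ from its eigenvalue. $\square$

## 3. Prescribed Similarities from Quantum Walks

Throughout this section, $N\ge2$, $0<\eta\le1/2$, and $M$ is an $N\times N$ target matrix with entries in $[0,1]$. We first produce one prescribed value with three levels, and then all of $M$ in an abstract model. We then build that model from each Hamiltonian.

### 3.1. A Three-Level System

Let $e,e',s$ be orthonormal vectors, let $\gamma\ge0$, and put

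$$J_\gamma=e(e'+\gamma s)^*+(e'+\gamma s)e^*.$$

With $\theta=(1+\gamma^2)^{-1/2}$, the eigenvalues of $J_\gamma$ on the span of $e,e',s$ are $1/\theta,-1/\theta,0$. The corresponding eigenvectors are

$$v_{1}=\frac{e+\theta(e'+\gamma s)}{\sqrt2},\qquad v_{2}=\frac{e-\theta(e'+\gamma s)}{\sqrt2},\qquad v_3=\theta(\gamma e'-s), \tag{5}$$

and all three are $1$-isolated. The squared coordinates of $(e\pm e')/\sqrt2$ in this basis form the distributions

$$p^\pm=\Big(\frac{(1\pm\theta)^2}4,\ \frac{(1\mp\theta)^2}4,\ \frac{1-\theta^2}2\Big).$$

Let $\varphi(\gamma)$ be their classical Jensen–Shannon divergence. It is continuous and $\varphi(0)=1$. It is at most their total variation distance [15], which is $\theta\le1/\gamma$. We can therefore fix numbers

$$\gamma_{ij}\in[0,2/\eta]\qquad\text{with}\qquad|\varphi(\gamma_{ij})-M_{ij}|\le\eta/2. \tag{6}$$

**Lemma 2.** *Suppose that the Hamiltonian has orthonormal eigenvectors $v_1',v_2',v_3'$ within $\delta$ of the vectors (5), whose eigenvalues are pairwise at least $\sigma$ apart. Suppose also that $\psi^\pm$ is within $\delta$ of $(e\pm e')/\sqrt2$. Then $|k_T-\varphi(\gamma)|\lesssim\sqrt\delta$ for all $T\in[1/(\delta\sigma),\infty]$.*

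**Proof.** The state $\psi^\pm$ is at distance $\lesssim\delta$ from the unit vector $\sum_a\langle v_a,(e\pm e')/\sqrt2\rangle v_a'$. Replacing it by this vector changes $\rho_T^\pm$ by $\lesssim\delta$ in trace norm. After the replacement, time averaging multiplies each off-diagonal entry in the basis $v_a'$ by a factor of modulus at most $2/(\sigma T)\le2\delta$. So $\rho_T^\pm$ is at trace distance $\lesssim\delta$ from the diagonal state with entries $p^\pm$.

For any states $\rho,\rho'$, the number $1-\mathrm{QJSD}(\rho,\rho')$ is the conditional entropy of the qubit in $\frac12(|0\rangle\langle0|\otimes\rho+|1\rangle\langle1|\otimes\rho')$. By the Alicki–Fannes inequality [16], a change of $z<1$ in trace norm changes the conditional entropy of a qubit by at most $4z+2h_2(z)\lesssim\sqrt z$, where $h_2$ is the binary entropy. This bound does not depend on the dimension of the second system, and the claim follows. $\square$

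### 3.2. One Resonance for Each Partner

Let $\mathcal C$ be a real space with orthonormal basis $\xi,s_1,\dots,s_N$, and let $Q=I-\xi\xi^*$ on $\mathcal C$. A *label* is a pair $(t,Y)$, where $t\ge0$ and $Y$ is a symmetric operator on $\mathcal C$. To two labels $(t,Y)$ and $(t',Y')$ we associate the operator

$$K=\begin{pmatrix}Y+t'Q&\xi\xi^*\\ \xi\xi^*&Y'+tQ\end{pmatrix} \tag{7}$$

on $\mathcal C\oplus\mathcal C$. The levels $s_l$ on each side are shifted by an amount that the other side determines.

Fix a spacing $\omega>0$ and put

$$Y_{il}=-l\omega\,s_ls_l^*+\gamma_{il}(s_l\xi^*+\xi s_l^*).$$

We use two schemes.

- *One list.* Item $i$ has the label $(i\omega,\sum_{l>i}Y_{il})$. For $i<j$, let $K_{ij}$ be the operator (7) of items $i$ and $j$.
- *Two lists.* Row $i$ has the label $(0,\sum_{l=1}^NY_{il})$, and column $j$ has the label $(j\omega,\omega Q)$. For all $i,j$, let $K_{ij}$ be the operator (7) of row $i$ and column $j$.

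**Lemma 3.** *For every $c_0\in(0,1)$ there is a constant $C_0$, depending only on $c_0$, with the following property. Let $\omega=C_0N^2/\eta^4$. In either scheme, $K_{ij}$ has $\frac12$-isolated eigenvectors within $c_0\eta^2$ of the three vectors (5), taken with*

$$e=(\xi,0),\qquad e'=(0,\xi),\qquad s=(s_j,0),\qquad\gamma=\gamma_{ij}.$$

**Proof.** Write $K_{ij}=H_0+V$, where $H_0$ collects the terms proportional to $\omega$. Then $H_0$ is diagonal and vanishes on $e$ and $e'$.

For one list, its entry at $(s_l,0)$ is $(j-l)\omega$ if $l>i$ and $j\omega$ otherwise. Its entry at $(0,s_l)$ is $(i-l)\omega$ if $l>j$ and $i\omega$ otherwise. For two lists, these entries are $(j-l)\omega$ and $\omega$. In both cases the null space is spanned by $e,e',s$, and all other eigenvalues have modulus at least $\omega$.

On the null space $PVP=J_{\gamma_{ij}}$. Also $\|V\|\le1+2\sqrt N/\eta\le3N/\eta$. Lemma 1 applies with $g=\omega$, $\sigma=1$ and $\delta=18N^2/(\eta^2\omega)=18\eta^2/C_0$. $\square$

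We fix a sufficiently small absolute constant $c_0$, and with it all the labels. Their entries are bounded by a fixed power of $N/\eta$. From now on, $O(\cdot)$ hides a factor bounded by a fixed power of $N/\eta$. The constructions use a further parameter $\varepsilon$, on which these factors do not depend. We assume that $1/\varepsilon$ is an integer exceeding a sufficiently large fixed power of $N/\eta$.

### 3.3. From Templates to Graphs

Let $\Omega$ be a finite set of *classes* with positive weights $w_a$ summing to one. Let $\mathcal E$ be the space of real functions on $\Omega$, with $\langle f,g\rangle=\sum_aw_af(a)g(a)$. The constant function $\mathbf 1$ is a unit vector. Every operator $A$ on $\mathcal E$ can be written as

$$(Af)(a)=\sum_bW(a,b)\,w_bf(b),$$

and we call the numbers $W(a,b)$ its *densities*. The densities of $fg^*$ are $f(a)g(b)$. In general,

$$\|A\|\le\max|W|\le\|A\|/\min_aw_a. \tag{8}$$

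A *template* is a pair $(n,A)$ with $1\le n\le2$ and all densities in $(0,2/3]$. Its degree function is $d=A\mathbf 1$, and $D$ now denotes multiplication by $d$.

Suppose that $n$, the weights and the densities are multiples of $1/q$, and let $R=2q^2$. We turn the template into a graph with $Rnw_a$ vertices in class $a$. Each of them has $RW(a,b)w_b$ out-neighbours in class $b$, and each vertex of class $b$ has $RW(a,b)w_a$ in-neighbours in class $a$. These are positive even integers smaller than the respective class sizes, and the two edge counts agree. Between distinct classes we can therefore use a biregular bipartite graph, obtained by assigning endpoints cyclically. Inside a class we use an undirected circulant with steps $\pm1,\pm2,\dots$. The resulting graph is strongly connected and has $Rn$ vertices. If $A=A^*$, we use the same bipartite graph in both directions and obtain an undirected graph.

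Now merge the graphs of two templates $(n,A)$ and $(m,A')$ with the same classes, weights and $R$. Identify $(f,f')\in\mathcal E\oplus\mathcal E$ with the class-constant vector $(f/\sqrt{Rn},f'/\sqrt{Rm})$. This is an isometry. On its image, the merged adjacency matrix, its transpose and the out-degree matrix act as $R\mathbf A$, $R\mathbf A^*$ and $R\mathbf D$, where

$$\mathbf A=\begin{pmatrix}A&\sqrt{nm}\,\mathbf 1\mathbf 1^*\\ \sqrt{nm}\,\mathbf 1\mathbf 1^*&A'\end{pmatrix},\qquad \mathbf D=\begin{pmatrix}D+m&0\\0&D'+n\end{pmatrix}. \tag{9}$$

To find the stationary distribution, define $x,x'\in\mathcal E$ by

$$(m+D-A^*)x=m\mathbf 1,\qquad(n+D'-A'^*)x'=n\mathbf 1. \tag{10}$$

In the supremum norm on functions, $A^*$ has norm at most $2/3$. A Neumann series shows that $m+D-A^*$ has an inverse of norm at most $3$ in that norm, and that $x>0$. Since $(D-A)\mathbf 1=0$, we have $\langle\mathbf 1,x\rangle=1$. The same holds for $x'$. Equations (10) are therefore the stationarity equations for the measure that gives each vertex its merged out-degree times the value of $x$ or $x'$. The total mass of this measure is at most $16R^2$.

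Let $\mathbf X$ be multiplication by $(x,x')$. On $\mathcal E\oplus\mathcal E$, the Hamiltonian $\mathcal H$ acts as a scalar of size at least $1/(16R)$ times the *reduced Hamiltonian*

$$H=\begin{cases}I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}&\text{for the undirected normalised Laplacian},\\ \operatorname{sym}\big(\mathbf X(\mathbf D-\mathbf A)\big)&\text{for Chung's Laplacian},\\ \mathbf A&\text{for the adjacency matrix}.\end{cases} \tag{11}$$

The uncentred states become multiples of $(\sqrt n\,d,\pm\sqrt m\,d')$. The centred states keep the form (2), with means and norms taken in $\mathcal E$.

These formulas make sense for all templates, rational or not. By (8), the bound $\mathbf D\ge I$ and the bound on the inverses in (10), they have the following smoothness property.

**(S)** The derivatives of $H$ of orders one to three with respect to $(n,m,W,W')$ are bounded by an absolute constant. Here densities are measured in the supremum norm and $H$ in the operator norm.

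In each construction below we identify $\mathcal C$ with a subspace of $\mathcal E$, extend operators on $\mathcal C$ by zero, and assign a template to each label. We say that two templates *realise* the operator $K$ of their labels if:

- every $\frac12$-isolated eigenvector of $K$ is within $O(\varepsilon)$ of an $\varepsilon^{41}$-isolated eigenvector of $H$;
- the initial states are within $O(\varepsilon)$ of $(\xi,\pm\xi)/\sqrt2$.

By Lemma 1, the first condition follows from a decomposition $H=H_0+V$ in which, for some real scalars $E'$ and $\kappa$,

$$H_{\rm eff}=E'+\kappa K+O(\varepsilon|\kappa|),\qquad\frac{\|V\|}g=O(\varepsilon),\qquad\frac{\|V\|^3}{g^2}=O(\varepsilon|\kappa|),\qquad4\varepsilon^{41}\le|\kappa|\le g. \tag{12}$$

### 3.4. The Normalised Laplacian

Here $\xi$ is concentrated on a small class of comparatively high degree, and the $s_l$ live on classes of low degree. Joining a partner adds the same number to every degree, so it rescales the two kinds of levels differently.

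Take one class $h$ of weight $\varepsilon^4/(1+\varepsilon^4)$ and $N+1$ further classes of equal weight. Let $\mathcal C=\mathbf 1^\perp$, with projector $P_0$. Let $\xi$ equal $\varepsilon^{-2}$ on $h$ and $-\varepsilon^2$ elsewhere. This is a unit vector in $\mathcal C$. Let the $s_l$ be an orthonormal basis of the functions in $\mathcal C$ that vanish on $h$. All templates will have the degree function

$$d=2\varepsilon^9\mathbf 1+\varepsilon^8\xi.$$

Pointwise, $\xi^2=(\varepsilon^{-2}-\varepsilon^2)\xi+\mathbf 1$. Hence $\bar D=P_0DP_0$ is diagonal in the basis $\xi,s_1,\dots,s_N$, and

$$\bar D=\varepsilon^6\xi\xi^*+O(\varepsilon^9). \tag{13}$$

To the label $(t,Y)$ we assign $n=1+\varepsilon t$ and

$$A=2\varepsilon^9\mathbf 1\mathbf 1^*+\varepsilon^8(\xi\mathbf 1^*+\mathbf 1\xi^*)+\bar A,\qquad\bar A=\frac{\varepsilon^9}n(P_0+\bar D)-\varepsilon^{16}(Y-tP_0). \tag{14}$$

**Lemma 4.** *Equation (14) defines symmetric templates. For the normalised Laplacian, with centred or uncentred states, any two of them realise the operator (7) of their labels.*

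**Proof.** We have $A=A^*$ and $A\mathbf 1=d$. By (8),

$$W(a,b)=\Big(2-\frac1n\Big)\varepsilon^9+\varepsilon^8\big(\xi(a)+\xi(b)\big)+\frac{\varepsilon^9}{nw_a}\,1_{a=b}+O(\varepsilon^{11}).$$

This is at least $\varepsilon^9-O(\varepsilon^{10})$ and at most $O(\varepsilon^5)$, so $(n,A)$ is a template. The centred states are exactly $(\xi,\pm\xi)/\sqrt2$. The uncentred states are within $O(\varepsilon)$ of them, because $\varepsilon^{-8}\sqrt n\,d=\xi+O(\varepsilon)$.

Let $(m,A')$ be the template of $(t',Y')$. Put $\Delta=(m+D)^{1/2}$, $\Delta'=(n+D)^{1/2}$, $u=\Delta^{-1}\mathbf 1$ and $u'=\Delta'^{-1}\mathbf 1$. Then $H=H_0+V$ with

$$H_0=I-\sqrt{nm}\begin{pmatrix}0&uu'^*\\u'u^*&0\end{pmatrix},\qquad V=-\begin{pmatrix}\Delta^{-1}A\Delta^{-1}&0\\0&\Delta'^{-1}A'\Delta'^{-1}\end{pmatrix}.$$

The eigenspace of $H_0$ for $E=1$ is $u^\perp\oplus u'^\perp$. The other two eigenvalues are at distance $g=\sqrt{nm}\,\|u\|\|u'\|=1+O(\varepsilon)$. The map $\Delta(m+\bar D)^{-1/2}$ is an isometry from $\mathcal C$ onto $u^\perp$, within $O(\varepsilon)$ of the inclusion. We use it and its counterpart for $u'$ to identify the eigenspace with $\mathcal C\oplus\mathcal C$. This moves unit vectors by only $O(\varepsilon)$.

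Under this identification, the first diagonal block of $PVP$ is $-(m+\bar D)^{-1/2}\bar A(m+\bar D)^{-1/2}$. Apply the identity

$$\frac{1+z}{m+z}=\frac1m+\frac{(m-1)z}{m(m+z)}$$

at $z=\bar D$, and use $m-1=\varepsilon t'$ and (13). The block becomes

$$-\frac{\varepsilon^9}{nm}+\varepsilon^{16}(Y-t-t'\xi\xi^*)+O(\varepsilon^{17})=E'+\varepsilon^{16}(Y+t'Q)+O(\varepsilon^{17}),$$

where $E'=-\varepsilon^9/(nm)-\varepsilon^{16}(t+t')$. This scalar is symmetric in the two labels. So the second block is $E'+\varepsilon^{16}(Y'+tQ)+O(\varepsilon^{17})$.

Each diagonal block of $V$ is $-\varepsilon^8(\xi\mathbf 1^*+\mathbf 1\xi^*)+O(\varepsilon^9)$, and

$$(H_0-1)^+=-\begin{pmatrix}0&\mathbf 1\mathbf 1^*\\\mathbf 1\mathbf 1^*&0\end{pmatrix}+O(\varepsilon).$$

Therefore

$$-PV(H_0-1)^+VP=\varepsilon^{16}\begin{pmatrix}0&\xi\xi^*\\\xi\xi^*&0\end{pmatrix}+O(\varepsilon^{17}).$$

Since $\|V\|=O(\varepsilon^8)$, Equation (12) holds with $\kappa=\varepsilon^{16}$. $\square$

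### 3.5. The Directed Laplacian

For Chung's Laplacian we use two groups of vertices whose stationary probabilities cross as the order of the partner changes. The vector $\xi$ lives on one group and the $s_l$ on the other.

Let $\Omega=\Omega_+\cup\Omega_-$, with each half of weight $1/2$. The half $\Omega_+$ has two classes, one of which, $h$, has weight $\varepsilon^2$. The half $\Omega_-$ has $N+1$ classes of equal weight. Let $\mathcal C$ consist of the functions with mean zero on each half. Its orthogonal complement has the orthonormal basis $\mathbf 1$, $\chi=1_{\Omega_+}-1_{\Omega_-}$. Let $\xi\in\mathcal C$ be the unit vector supported on $\Omega_+$ and positive on $h$, and take the $s_l$ supported on $\Omega_-$. Then

$$\max|\xi|\le1/\varepsilon,\qquad\|\xi-1_h/\varepsilon\|\lesssim\varepsilon. \tag{15}$$

Put $\beta=\varepsilon^5$. Let $A_0$ vanish on $\mathcal C$ and act on functions constant on each half by the matrix

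$$\begin{pmatrix}2\beta+2\beta^2&\beta\\3\beta&4\beta+6\beta^2\end{pmatrix}.$$

Its densities are twice these entries. Its degrees on the two halves are $d_+=3\beta+2\beta^2$ and $d_-=7\beta+6\beta^2$. We consider pairs of templates $(n,A)$, $(m,A')$ with

$$A=A_0+\tau\,\xi\mathbf 1^*-Z,\qquad A'=A_0+\tau\,\xi\mathbf 1^*-Z', \tag{16}$$

where $\tau$ is small and $Z,Z'$ are small operators on $\mathcal C$, not necessarily symmetric. We expand $H$ about the base point $\tau=0$, $n=m=1$, $Z=Z'=0$, where its value is denoted by $H_0$. Let $P$ be the projector onto $\mathcal C\oplus\mathcal C$.

The upper right block of $H$ is $-\frac12\sqrt{nm}\,(x\mathbf 1^*+\mathbf 1x'^*)$. Consequently $PHP$ is block diagonal for all values of the parameters.

*Dependence on the partner.* Let $\tau=0$. Both $Z$ and $Z^*$ vanish on $\mathcal C^\perp$. Substitution in (10) shows that $x$ is constant on each half, with values

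$$x_+(m)=\frac{m+6\beta}{m+4\beta},\qquad x_-(m)=\frac{m+2\beta}{m+4\beta}.$$

Let $X(m)$ be multiplication by this function, and put $\pi_\pm(m)=x_\pm(m)(m+d_\pm)$. The first block of $PHP$ is

$$\pi_+(m)\,\xi\xi^*+\pi_-(m)\,Q+\operatorname{sym}(X(m)Z).$$

A direct calculation gives

$$\pi_-(m)-\pi_+(m)=\frac{4\beta^2(m-1)}{m+4\beta}. \tag{17}$$

Put $E=\pi_+(1)=\pi_-(1)=1+5\beta+O(\beta^2)$, $\alpha_0=\pi_+'(1)=O(1)$ and $\alpha_1=4\beta^2/(1+4\beta)$. Let $\Lambda$ be the part of the Taylor expansion of $H$ that is linear in $(n-1,m-1,Z,Z')$ and free of $\tau$. The first block of $P\Lambda P$ is

$$(m-1)(\alpha_0+\alpha_1Q)+\operatorname{sym}(X(1)Z), \tag{18}$$

and the second is obtained by exchanging the templates.

*The gap.* At the base point, $\mathbf A$ and $\mathbf A^*$ vanish on $\mathcal C\oplus\mathcal C$, while $\mathbf X$ and $\mathbf D$ preserve it. So $H_0$ acts there as $E$. On the complement, take the basis $(\mathbf 1,0),(0,\mathbf 1),(\chi,0),(0,\chi)$, and put $\Theta=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The entry of $H_0$ between the last two vectors is zero. The diagonal entry at each of them is

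$$\langle x\chi,(1+D-A_0)\chi\rangle=1+4\beta+O(\beta^2).$$

Since $x=\mathbf 1+O(\beta)$ and $A_0=O(\beta)$, on the complement we have

$$H_0-E=\begin{pmatrix}-\Theta+O(\beta)&O(\beta)\\O(\beta)&-\beta+O(\beta^2)\end{pmatrix},\qquad(H_0-E)^{-1}=\begin{pmatrix}-\Theta+O(\beta)&O(1)\\O(1)&-\beta^{-1}+O(1)\end{pmatrix}. \tag{19}$$

Thus $P$ is the eigenprojector of $E$, and we may take $g=\beta/2$.

*The coupling.* Now vary only $\tau$, and write $H=H_0+\tau H_1+\tau^2H_2+\cdots$. By (S) and (15), $\|H_1\|\lesssim\varepsilon^{-1}$ and $\|H_2\|\lesssim\varepsilon^{-2}$. A dot denotes the derivative in $\tau$ at the base point. We have $\dot d=\xi$ and $\langle\xi,x\rangle=0$. Differentiating (10) gives $(1+D-A_0^*)\dot x=-x_+\xi$, so

$$\dot x=-\mu\xi,\qquad\mu=\frac{x_+}{1+d_+}=1+O(\beta).$$

It follows that $\mathbf X\mathbf D$ has zero derivative, and hence $H_1=-\operatorname{sym}(\dot{\mathbf X}\mathbf A+\mathbf X\dot{\mathbf A})$. Both $\mathbf A$ and $\dot{\mathbf A}$ vanish on $\mathcal C\oplus\mathcal C$. Therefore

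$$PH_1P=0,\qquad H_1P=-\tfrac12(\mathbf A^*\dot{\mathbf X}+\dot{\mathbf A}^*\mathbf X)P.$$

As $\xi$ and $s_l$ have disjoint supports, $H_1$ annihilates $(s_l,0)$ and $(0,s_l)$. The function $\xi^2$ is nonnegative with mean one, so $A_0^*\xi^2=O(\beta)$. Hence

$$H_1(\xi,0)=\tfrac\mu2(A_0^*\xi^2,\mathbf 1)-\tfrac{x_+}2(\mathbf 1,0)=\tfrac12(-\mathbf 1,\mathbf 1)+O(\beta),$$

and likewise $H_1(0,\xi)=\frac12(\mathbf 1,-\mathbf 1)+O(\beta)$. By (19),

$$\kappa_0:=-\big\langle H_1(\xi,0),(H_0-E)^+H_1(0,\xi)\big\rangle=\tfrac12+O(\beta).$$

The operator $PH_2P$ is block diagonal, and the two templates are identical along this variation. We conclude that

$$PH_2P-PH_1(H_0-E)^+H_1P=\begin{pmatrix}\Gamma&\kappa_0\xi\xi^*\\\kappa_0\xi\xi^*&\Gamma\end{pmatrix} \tag{20}$$

for a symmetric operator $\Gamma=O(\varepsilon^{-2})$ on $\mathcal C$ that does not depend on the labels.

We can now choose the parameters. Put $\tau=\varepsilon^{20}$ and $\kappa=\kappa_0\tau^2$. For the label $(t,Y)$, take

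$$n=1+\frac{\kappa t}{\alpha_1},\qquad Z=X(1)^{-1}\big(\kappa Y+\alpha_0(n-1)-\tau^2\Gamma\big)\quad\text{on }\mathcal C. \tag{21}$$

With $A$ as in (16), we assign to this label the pair $(n,\,A+\frac12 1_h1_h^*)$. The extra term adds edges inside the class $h$ and serves to set the initial state.

**Lemma 5.** *These pairs are templates. For Chung's Laplacian, with centred or uncentred states, any two of them realise the operator (7) of their labels. A fraction $1-O(\varepsilon)$ of the edge mass $\sum_{a,b}w_aw_bW(a,b)$ of each lies inside $h$.*

**Proof.** Both $n-1$ and $\|Z\|$ are $O(\varepsilon^{30})$. By (8) and (15), the densities of $Z$ are $O(\varepsilon^{28})$, and those of $\tau\xi\mathbf 1^*$ have modulus at most $\varepsilon^{19}$. The densities of $A_0$ lie between $2\beta$ and $9\beta$. So we have a template, with or without the extra term. The edge mass inside $h$ is at least $\varepsilon^4/2$, and the rest is $O(\varepsilon^5)$.

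The degree function, including the extra term, is $\frac12\varepsilon^21_h+O(\varepsilon^5)$. By (15), this is $\frac12\varepsilon^3(\xi+O(\varepsilon))$. Since $\xi\perp\mathbf 1$, both choices of initial states are within $O(\varepsilon)$ of $(\xi,\pm\xi)/\sqrt2$.

The extra term is the operator of multiplication by $\frac12\varepsilon^21_h$. It cancels in $D-A$ and in $D-A^*$. By (10) and (11) it does not affect $H$, so we may compute with (16). Taylor's theorem and (S) give

$$V=H-H_0=\tau H_1+\tau^2H_2+\Lambda+O(\varepsilon^{47}).$$

In particular, $V=\tau H_1+O(\varepsilon^{28})$ and $\|V\|=O(\varepsilon^{19})$. Since $g=\varepsilon^5/2$, substitution in (4) yields

$$H_{\rm eff}=P\Lambda P+\tau^2\begin{pmatrix}\Gamma&\kappa_0\xi\xi^*\\\kappa_0\xi\xi^*&\Gamma\end{pmatrix}+O(\varepsilon^{42}).$$

By (18) and (21), this equals $\alpha_0(n+m-2)+\kappa K+O(\varepsilon^{42})$. Finally, $\|V\|^3/g^2=O(\varepsilon^{47})$ and $\kappa=(\frac12+O(\beta))\varepsilon^{40}$. Thus (12) holds. $\square$

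### 3.6. The Adjacency Matrix

For the adjacency matrix, we let one graph sense the edge density of the other. The two graphs play different roles, so we use the scheme with two lists.

Take $N+2$ classes of equal weight. Let $\mathcal C=\mathbf 1^\perp$, with projector $P_0$ and any orthonormal basis $\xi,s_1,\dots,s_N$. Put $n=m=1$ and $\kappa=-\frac43\varepsilon^5$. To a row label $(0,Y)$ and a column label $(t',Y')$ we assign, respectively,

$$\begin{aligned}A&=\tfrac12\mathbf 1\mathbf 1^*+\varepsilon^2(\xi\mathbf 1^*+\mathbf 1\xi^*)-\tfrac23\varepsilon^4\xi\xi^*+\kappa Y,\\ A'&=p\,\mathbf 1\mathbf 1^*+\varepsilon^3(\xi\mathbf 1^*+\mathbf 1\xi^*)+\kappa(Y'-t'P_0),\qquad p=\tfrac12+\tfrac34\varepsilon t'.\end{aligned} \tag{22}$$

**Lemma 6.** *Equation (22) defines symmetric templates. For the adjacency Hamiltonian with centred states, any row template and any column template realise the operator (7) of their labels.*

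**Proof.** All densities are $\frac12+O(\varepsilon)$, and the centred states are exactly $(\xi,\pm\xi)/\sqrt2$. Let $H_0$ vanish on $\mathcal C\oplus\mathcal C$ and act by $\left(\begin{smallmatrix}1/2&1\\1&p\end{smallmatrix}\right)$ on the span of $(\mathbf 1,0)$ and $(0,\mathbf 1)$. We may take $E=0$ and $g=1/3$, and $V=H-H_0$ is $O(\varepsilon^2)$. Equation (4) gives

$$H_{\rm eff}=\begin{pmatrix}\kappa Y-\frac23\varepsilon^4\xi\xi^*&0\\0&\kappa(Y'-t')\end{pmatrix}+\frac1{1-p/2}\begin{pmatrix}p\varepsilon^4\xi\xi^*&-\varepsilon^5\xi\xi^*\\-\varepsilon^5\xi\xi^*&\frac12\varepsilon^6\xi\xi^*\end{pmatrix}.$$

Here $1/(1-p/2)=\frac43+O(\varepsilon)$ and $p/(1-p/2)=\frac23+\frac43\varepsilon t'+O(\varepsilon^2)$. Hence $H_{\rm eff}=-\kappa t'+\kappa K+O(\varepsilon^6)$, and (12) holds. $\square$

### 3.7. The Kernel Matrices

We now have all the ingredients of the main results. In both theorems $C$ is an absolute constant, $N\ge2$ and $0<\eta\le1/2$.

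**Theorem 1.** *Let $M$ be a symmetric $N\times N$ matrix with unit diagonal and entries in $[0,1]$. In each of the following two settings there are graphs $G_1,\dots,G_N$, with at most $(N/\eta)^C$ vertices each, such that*

$$|k_T(G_i,G_j)-M_{ij}|\le\eta\qquad\text{for all }i,j\text{ and all }T\in[(N/\eta)^C,\infty],$$

*for both the centred and the uncentred states (2).*

*(a) The Hamiltonian is the normalised Laplacian, and the graphs are undirected and connected.*

*(b) The Hamiltonian is Chung's Laplacian, the graphs are directed and strongly connected, and at least a fraction $1-\eta$ of the edges of each are bidirectional.*

**Theorem 2.** *Let $M$ be any $N\times N$ matrix with entries in $[0,1]$. For the adjacency Hamiltonian and centred states, there are connected undirected graphs $G_1,\dots,G_N,G'_1,\dots,G'_N$, of one common order at most $(N/\eta)^C$, such that*

$$|k_T(G_i,G'_j)-M_{ij}|\le\eta\qquad\text{for all }i,j\text{ and all }T\in[(N/\eta)^C,\infty].$$

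**Proof of Theorems 1 and 2.** For Theorem 1, use the scheme with one list and the templates of Lemma 4 or Lemma 5. It suffices to treat $i<j$, since the kernel is symmetric and $k_T(G,G)=1$. For Theorem 2, use the scheme with two lists and the templates of Lemma 6.

Let $q$ be the least integer above $\varepsilon^{-43}$ that is divisible by $3$ and by the denominators of the weights. Round every $n$ and every density up to a multiple of $1/q$. The results are still templates, and symmetric templates remain symmetric. By (S), each reduced Hamiltonian changes by $\lesssim\varepsilon^{43}$. In all three constructions the degree function, after subtraction of its mean, has norm at least $\varepsilon^8$. It therefore remains non-constant, and the initial states change by $O(\varepsilon)$. Turn the rounded templates into graphs as in Section 3.3, with $R=2q^2$.

Consider a pair $(i,j)$. Combine Lemma 3, the realisation property and (P). The rounded reduced Hamiltonian has three $\varepsilon^{41}/2$-isolated eigenvectors within $c_0\eta^2+O(\varepsilon)$ of the vectors (5) for $\gamma=\gamma_{ij}$. The initial states are within $O(\varepsilon)$ of $(e\pm e')/\sqrt2$. Choose $1/\varepsilon$, bounded by a fixed power of $N/\eta$, so that all these errors are at most $\delta=2c_0\eta^2$.

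The three eigenvectors are close to mutually orthogonal vectors and have simple eigenvalues, so these eigenvalues are distinct. For the Hamiltonian $\mathcal H$ of the merged graph they are at least $\sigma=\varepsilon^{41}/(32R)$ apart. Lemma 2 gives

$$|k_T-\varphi(\gamma_{ij})|\lesssim\sqrt{c_0}\,\eta\qquad\text{for all }T\in[1/(\delta\sigma),\infty].$$

Since $c_0$ was chosen small, this error is at most $\eta/2$. Equation (6) now gives the required estimate.

The graphs have at most $2R$ vertices, and exactly $R$ in Theorem 2. Both $R$ and $1/(\delta\sigma)$ are bounded by a fixed power of $N/\eta$. In Theorem 1b, the edges inside $h$ are bidirectional. By Lemma 5 and the choice of $q$, they form a fraction $1-O(\varepsilon)\ge1-\eta$ of all edges. $\square$

Polynomial growth in $N$ is necessary in Theorem 1 whenever $\eta<1/2$. There are $2^{N(N-1)/2}$ similarity matrices with entries in $\{0,1\}$, and they need distinct lists of graphs. There are at most $2^{N\nu^2}$ lists of $N$ graphs with at most $\nu$ vertices each. Hence $\nu\ge\sqrt{(N-1)/2}$.

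## 4. Consequences for Kernel Methods

An indefinite similarity is commonly handled by shifting its diagonal, by replacing it with a nearby positive definite kernel, or by applying a function to its entries. Theorem 1 determines what each of these can achieve in the worst case. In this section $k=k_\infty$, and its domain consists of the connected undirected graphs, or the strongly connected directed graphs, with non-constant out-degree.

### 4.1. Shifts, Approximations and Transformations

**Corollary 1.** *In either setting of Theorem 1, with either choice of initial states, the following hold.*

*(i) The infimum of the least eigenvalue of an $N\times N$ kernel matrix is $1-\sqrt{\lfloor N^2/4\rfloor}$. In particular, three graphs can give a negative eigenvalue.*

*(ii) Every positive definite kernel $k'$ satisfies $\sup|k-k'|\ge1/2$. The constant kernel $1/2$ attains this bound.*

*(iii) Let $f:[0,1]\to\mathbb R$ be continuous. If $f\circ k$ is positive definite, then $f$ is constant. If $f\circ k$ is a pseudometric, then $f=0$.*

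**Proof.** (i) The lower bound holds for every similarity matrix $M$ and is classical [17]. If a unit vector $v=v_+-v_-$ has $a$ positive and $b$ negative entries, then

$$v^\top(M-I)v\ge-2\|v_+\|_1\|v_-\|_1\ge-\sqrt{ab}\ge-\sqrt{\lfloor N^2/4\rfloor}.$$

The bound is attained when $M-I$ is the adjacency matrix of a complete bipartite graph with parts as equal as possible. Apply Theorem 1 to this $M$ and let $\eta\to0$.

(ii) Take the same $M$ with $N$ even, and let $v$ equal $1$ on one part and $-1$ on the other. Then $v^\top Mv=N-N^2/2$. Positive definiteness of $k'$ on the graphs of Theorem 1 gives

$$0\le N-N^2/2+(\eta+\sup|k-k'|)N^2.$$

Let $\eta\to0$ and $N\to\infty$.

(iii) Fix $z\in[0,1]$. Apply Theorem 1 with $N=3$, $M_{12}=M_{23}=1$ and $M_{13}=z$, and let $\eta\to0$. If $f\circ k$ is positive definite, then $(f(M_{ij}))$ is the Gram matrix of three vectors. The first and second coincide, as do the second and third. Hence $f(z)=f(1)$. If $f\circ k$ is a pseudometric, then $f(1)=0$ and $0\le f(z)\le2f(1)$. $\square$

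### 4.2. Indefinite Feature Spaces

One can also learn with a difference of two positive definite kernels, that is, with features in a Kreĭn space [18]. Margin-based guarantees then depend on the norms of the features. These norms must grow polynomially for all three Hamiltonians treated above, even if a constant error is allowed.

**Corollary 2.** *There is an absolute constant $c_1>0$ such that the following holds, for all large $\nu$, in each setting of Theorems 1 and 2. Let $\Phi,\Psi$ map the graphs with at most $\nu$ vertices into a real Hilbert space, with $|\langle\Phi(G),\Psi(G')\rangle-k(G,G')|\le1/4$ for all such $G,G'$. Then*

$$\max\|\Phi\|\cdot\max\|\Psi\|\ge\nu^{c_1}.$$

*In particular, $k$ is not a difference of two bounded positive definite kernels.*

**Proof.** We use the standard spectral bound for factorisation norms [19]. Let $N$ be the largest power of two with $(16N)^C\le\nu$, and let $\Sigma$ be the Sylvester–Hadamard matrix of order $N$. It has entries $\pm1$, norm $\sqrt N$ and entry sum $N$. Put $M_{ij}=(1+\Sigma_{ij})/2$.

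There are graphs $G_i,G'_j$ with at most $\nu$ vertices and $|k(G_i,G'_j)-M_{ij}|\le1/8$. This follows from Theorem 2, or from Theorem 1 with $M$ as an off-diagonal block of a similarity matrix of order $2N$. Since $\sum_{i,j}\Sigma_{ij}M_{ij}\ge N^2/2$, we get

$$\frac{N^2}8\le\sum_{i,j}\Sigma_{ij}\langle\Phi(G_i),\Psi(G'_j)\rangle\le N^{3/2}\max\|\Phi\|\max\|\Psi\|.$$

The first claim follows because $N\ge\nu^{1/C}/32$. If $k$ were a difference of two bounded positive definite kernels, with feature maps $\Phi_1$ and $\Phi_2$, then $\Phi=(\Phi_1,\Phi_2)$ and $\Psi=(\Phi_1,-\Phi_2)$ would contradict it. $\square$

## 5. Conclusions

We examined how far the positive definiteness theorem of Minello, Rossi and Torsello extends. Keeping its constraints on the initial state and its infinite observation time, we found that: (1) with the normalised Laplacian, kernel matrices are dense among all similarity matrices; (2) the same is true for Chung's Laplacian, even when almost all edges are bidirectional; (3) with the adjacency matrix, the values between two lists of graphs can approximate any matrix with entries in $[0,1]$; (4) graphs of polynomial order suffice in every case. These are worst-case statements. The exponent $C$ is large and has not been optimised, and the results do not predict the accuracy of the kernel on any particular dataset.

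Some cases are not covered. For the adjacency Hamiltonian we do not control the values within each list, so we do not know whether every similarity matrix can be approximated. We have not treated uncentred states built from the degrees of the merged graph, or the kernels weighted by heat and wave kernel signatures in [3]. Our graphs also have large degrees, and it would be interesting to know which inequalities the kernel obeys on graphs of bounded degree, such as molecules.
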